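\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Exact Upgrade Codes Attain the Cut-set Bound in Network Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang \textit{et al.} proposed to upgrade an $(n,k)$ storage code to an $(n+s,k)$ code by treating the added nodes as functional repairs. This paper asks what an upgrade costs when it is \emph{exact}, that is, when the content of every new node is fixed in advance and must be obtainable from any $d$ older nodes. For repair, exactness is known to cost bandwidth at interior points of the storage-bandwidth tradeoff. We show that for upgrade it costs none. For all $n\ge d\ge k$ and $s\ge1$, we construct linear exact upgrade codes that meet the cut-set bound at every rational ratio of storage to bandwidth. The codes use large fields and sub-packetization proportional to $(n+s)!$.

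The construction extends to rounds of $t\le k$ nodes. With at least $k/t$ rounds, it attains the whole concurrent tradeoff when $d=k$ or when $t$ divides both $k$ and $d$. It also brings exact repair close to the cut-set bound on a long ring whose nodes draw their helpers from a short window of predecessors. Finally, the sub-packetization has to grow: linear codes with fixed file, node and message sizes can be upgraded without limit only inside the linear exact-repair region.
\end{abstract}

\section{Introduction}\label{sec:intro}
A distributed storage system spreads a file of size $B$ over $n$ nodes of size $\alpha$, so that any $k$ nodes recover the file. A regenerating code also lets a newcomer build its content by downloading $\beta$ symbols from each of $d$ helpers. Dimakis \textit{et al.} \cite{dimakis} found the optimal tradeoff between $\alpha$ and $\beta$ for functional repair, where the result may depend on the helpers used. Under exact repair the result is prescribed, and the code never changes. Exact repair falls short of the functional tradeoff between its two extreme points \cite{shah,tian433}. Tian recently determined the size of this loss for all codes with $d=k$ \cite{tiankd} and for all linear codes \cite{tianlin}.

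Newcomers do not only replace lost nodes. In their study of concurrent regenerating codes, Zhang \textit{et al.} \cite{zhang} considered a system that adds $s$ nodes when a file becomes popular. They called this an \emph{upgrade} and placed it in one model with repair. Their upgrade is functional and works at minimal storage. A functional upgrade makes the code depend on which helpers were available each time, so the coding coefficients must be tracked.

We ask whether upgrade and repair remain the same problem once exactness is required. In an \emph{exact upgrade}, the $j$-th node must obtain the same content from each of the $\binom{j-1}{d}$ sets of older helpers. Every exact-repair code of length $n+s$ can do this. The only requirement that has been dropped is that younger nodes regenerate older ones.

It turns out that this requirement accounts for the entire loss of exact repair. Our results are the following.
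\begin{enumerate}
\item For all $n\ge d\ge k$ and $s\ge1$, linear exact upgrade codes meet the cut-set bound at every rational $\alpha/\beta$ (Theorem~\ref{thm:main}). For $s\ge k$ this is the whole functional tradeoff of \cite{dimakis}. The final length $n+s$ is fixed in advance, the field is large, and the sub-packetization is proportional to $(n+s)!$.
\item Suppose that nodes are added $t\le k$ at a time, in at least $k/t$ rounds, and that $t\mid d-k$. The concurrent cut-set bound of \cite{zhang} is then met exactly for $\alpha\le\lceil d/t\rceil\beta$, and for all $\alpha$ if $t\mid k$ or $d=k$ (Theorem~\ref{thm:conc}).
\item On a ring of $N\ge d+k$ nodes, every node can be exactly \emph{repaired} from any $d$ of its $L$ predecessors, with bandwidth at most $1+(d-1)L/N$ times the cut-set value (Theorem~\ref{thm:ring}).
\item For fixed $(B,\alpha,\beta)$, every linear exact upgrade code with enough new nodes contains an exact-repair code over an extension field (Theorem~\ref{thm:bounded}).
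\end{enumerate}

Section~\ref{sec:prelim} reviews earlier work. Section~\ref{sec:codes} defines exact upgrade and proves the main theorem. Section~\ref{sec:exp} contains the other three results, and Section~\ref{sec:concl} concludes. Table~\ref{tab:not} lists the notation.

\begin{table}[ht]
\centering
\caption{Main notation}\label{tab:not}
\begin{tabular}{ll}
\hline
\textbf{Notation} & \textbf{Meaning}\\
\hline
$B$ & File size, in symbols of a finite field $\F$.\\
$n$, $s$ & Numbers of initial nodes and of new nodes.\\
$k$, $d$ & Numbers of nodes used to decode and to generate.\\
$t$ & Number of nodes added in one round.\\
$\alpha$, $\beta$ & Symbols stored by a node and sent by a helper.\\
$W_j$ & Content of node $j$.\\
$S_{ij}$ & Message from helper $i$ to node $j$.\\
$x^+$ & $\max\{x,0\}$.\\
\hline
\end{tabular}
\end{table}

\section{Background and Related Work}\label{sec:prelim}
\subsection{Functional and Exact Repair}
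Under functional repair the largest file size is \cite{dimakis,wu}
\begin{equation}\label{eq:C}
C(\alpha,\beta)=\sum_{l=0}^{k-1}\min\{\alpha,(d-l)\beta\}.
\end{equation}
The tradeoff curve runs from the minimal storage point $\alpha=(d-k+1)\beta$ to the minimal bandwidth point $\alpha=d\beta$. Exact-repair codes attain both ends \cite{pm,yebarg}. Shah \textit{et al.} \cite{shah} showed that they attain no interior point, except possibly on a short piece next to minimal storage.

Elyasi and Mohajer constructed determinant codes for $d=k$ \cite{det} and cascade codes for all $d\ge k$ \cite{cascade}. Their parameters $(B,\alpha,\beta)$ do not depend on the number of nodes. We call the set of pairs $(\alpha/B,\beta/B)$ obtained from cascade codes by space sharing, unused resources and closure the \emph{cascade region}. For $k\ge2$, every linear exact-repair code with more than $d$ nodes lies in this region \cite{tianlin}. For $d=k$, every exact-repair code, linear or not, satisfies $B\le k\alpha$ and
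\begin{equation}\label{eq:tian}
\binom{r+1}{2}B\le(k+1)\binom r2\alpha+\binom{k+1}{2}\beta
\end{equation}
for $1\le r\le k$, and these bounds are tight \cite{tiankd}.

\subsection{Concurrent Repair and Upgrade}
In concurrent, or centralized, repair, a daemon downloads $\beta$ symbols from each of $d$ helpers and produces $t$ nodes. The cut-set bound is \cite{zhang,rawat,zw}
\begin{equation}\label{eq:Chat}
\begin{split}
\widehat C(\alpha,\beta)&=\min_{\mathbf u}f(\mathbf u),\\
f(\mathbf u)&=\sum_{i}\min\Big\{u_i\alpha,\Big(d-\sum_{j<i}u_j\Big)\beta\Big\},
\end{split}
\end{equation}
where $\mathbf u$ ranges over the sequences of integers in $[1,t]$ with sum $k$. Zorgui and Wang \cite{zw} proved that linear exact repair misses the minimal bandwidth point when $1<t<k$. For $t\mid k$, $t\mid d$ and $k>2t$, they also ruled out the interior points, except possibly near minimal storage.

The notion of upgrade is taken from \cite{zhang}. Elyasi and Mohajer \cite{prob} add nodes to a code with $d=k$ while keeping full exact repair, so their codes obey (\ref{eq:tian}). Ahmad and Wang \cite{ahmad} construct exact codes in which help is not always mutual, but they work at minimal bandwidth and give each node one prescribed helper set. We know of no earlier study of exact generation from arbitrary older helpers at interior points.

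\subsection{Origin of the Tools}
Our nodes store values of a polynomial at matrices. Block Vandermonde matrices are familiar from minimal storage codes such as \cite{yebarg}, where the matrices commute. Ours do not commute. They are sums of the move-to-front operators known from the Tsetlin library. Identity (\ref{eq:div}) below is an instance of the product formula for evaluating noncommutative polynomials \cite{lam}. Section~\ref{sec:ring} averages permuted copies of a code, as in \cite{ernvall}. Section~\ref{sec:bounded} adapts the standard argument that indiscernible sequences in algebraically closed fields are symmetric \cite{marker}.

\section{Exact Upgrade Codes}\label{sec:codes}
\subsection{The Model and Its Cut-set Bound}
Let $n\ge d\ge k\ge1$, $s\ge1$ and $N=n+s$. The file is uniform on $\F^B$. Node $j\in\{1,\dots,N\}$ stores a fixed function $W_j\in\F^\alpha$ of the file. The nodes $j>n$ are called new. We speak of an \emph{exact upgrade code} if two properties hold.
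\begin{itemize}
\item \textbf{Reconstruction:} any $k$ of the $N$ nodes determine the file.
\item \textbf{Exact upgrade:} for every $j>n$ and every $d$-subset $H$ of $\{1,\dots,j-1\}$, each $i\in H$ can compute $\beta$ symbols from $W_i$ so that these $d\beta$ symbols determine $W_j$.
\end{itemize}
The messages may depend on $j$ and $H$. The code is \emph{linear} if all the maps involved are linear. Put $\sigma=\min\{s,k\}$ and
\begin{equation}\label{eq:Cs}
C_s(\alpha,\beta)=(k-\sigma)\alpha+\sum_{l=k-\sigma}^{k-1}\min\{\alpha,(d-l)\beta\}.
\end{equation}
Thus $C_s=C$ for $s\ge k$. The usual argument of \cite{dimakis}, which does not use exactness, gives the following bound.

\begin{theorem}\label{thm:cut}
Every exact upgrade code satisfies $B\le C_s(\alpha,\beta)$.
\end{theorem}
\begin{proof}
List the nodes $1,\dots,k-\sigma,n+1,\dots,n+\sigma$. Together they determine the file. Each initial node has entropy at most $\alpha$. A new node with $l$ predecessors in the list can be generated from these $l$ nodes and $d-l$ other older nodes. Its entropy given its predecessors is therefore at most $\min\{\alpha,(d-l)\beta\}$. The chain rule completes the proof.
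\end{proof}

\subsection{Move-to-front Operators}
Fix $N$ distinct elements of $\F$. Let $\Pi$ be the set of their $m=N!$ orderings $x=(x_0,\dots,x_{N-1})$, and let $V=\F^\Pi$. For $a\ge1$, let $P_a$ be the space of functions from $\Pi$ to the polynomials in $\F[y]$ of degree less than $a$. Taking coefficients identifies $P_a$ with $V^a$. For $0\le p<N$, define $E_p:P_a\to V$ by
\[
(E_pf)(x)=f(x)\big|_{y=x_p}.
\]
For $0\le p\le N$, put
\[
Z_p=\{f\in P_a:E_0f=\dots=E_{p-1}f=0\}.
\]
Define invertible operators $g_l$ for $1\le l\le N-1$, and $h_l$ for $1\le l\le N-2$, by
\begin{align*}
(g_lf)(x)&=f(x_l,x_0,\dots,x_{l-1},x_{l+1},\dots),\\
(h_lf)(x)&=f(x_0,x_{l+1},x_1,\dots,x_l,x_{l+2},\dots).
\end{align*}
They act on $V$, and on $P_a$ coefficient by coefficient. The first moves an entry to the front. The second does the same to the list $(x_1,\dots,x_{N-1})$ and leaves $x_0$ in place.

\begin{lemma}\label{lem:rel}
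The following relations hold.
\begin{enumerate}
\item[(a)] $g_lg_r=g_rh_l$ whenever $l<r$.
\item[(b)] $E_0h_l=h_lE_0$.
\item[(c)] $g_lZ_{p+1}\subseteq Z_p$.
\item[(d)] $E_0g_l^{-1}=g_l^{-1}E_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
To compute $(g_lg_rf)(x)$, we move $x_l$ to the front and then move $x_r$, which is still in position $r$, to the front. To compute $(g_rh_lf)(x)$, we move $x_r$ to the front and then move $x_l$, now in position $l+1$, to position $1$. In both cases $f$ is evaluated at $(x_r,x_l,\dots)$ with the other entries in their original order. This proves (a). Part (b) holds because $h_l$ does not move $x_0$.

After $x_l$ is moved to the front, $x_p$ is in position $p'$, where $p'=p+1$ for $p<l$, $p'=0$ for $p=l$, and $p'=p$ for $p>l$. Hence $E_pg_l=g_lE_{p'}$. Since always $p'\le p+1$, we get (c). The case $p=l$ gives (d).
\end{proof}

Given scalars $c_1,\dots,c_{N-1}$, set
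\[
A_j=\sum_{l<j}c_lg_l\quad(j\le N),\qquad T_i=\sum_{l<i}c_lh_l\quad(i<N),
\]
and for $i<j$ set
\[
\Delta_{ij}=A_j-A_i=\sum_{i\le r<j}c_rg_r .
\]
Every index occurring in $A_i$ is smaller than every index occurring in $\Delta_{ij}$. This is where the order of the nodes is used. By Lemma~\ref{lem:rel},
\begin{equation}\label{eq:key}
A_i\Delta_{ij}=\Delta_{ij}T_i,\quad E_0T_i=T_iE_0,\quad A_jZ_{p+1}\subseteq Z_p .
\end{equation}
For $e\ge0$ and invertible $\Delta_{ij}$, define $\rho_{ij}:V^e\oplus P_a\to V$ by
\begin{equation}\label{eq:rho}
\rho_{ij}(z_0,\dots,z_{e-1},W)=E_0\Delta_{ij}^{-1}W-\sum_{r=0}^{e-1}T_i^rz_r .
\end{equation}

\begin{lemma}\label{lem:gen}
If $|\F|$ is large enough in terms of $N$, then $c_1,\dots,c_{N-1}\in\F$ can be chosen so that all the following hold.
\begin{enumerate}
\item[(i)] Every $\Delta_{ij}$ with $i<j$ is invertible.
\item[(ii)] For all $q\ge1$ and $i_1<\dots<i_q\le N$, the block matrix $(A_{i_\nu}^r)_{1\le\nu\le q,\,0\le r<q}$ is invertible.
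\item[(iii)] For all $a\ge1$, $e\ge0$ and $i_1<\dots<i_{e+a}<j\le N$, the map $(\rho_{i_\nu j})_\nu:V^e\oplus P_a\to V^{e+a}$ is invertible.
\end{enumerate}
\end{lemma}
\begin{proof}
Treat the $c_l$ as indeterminates. Each condition says that a determinant, which is a rational function of the $c_l$, is nonzero. The number of these functions and their degrees are bounded in terms of $N$. It therefore suffices to show that none is identically zero. In (i) and (ii) we may work on $V$, since $P_a=V^a$.

(i) Setting $c_i=1$ and all other $c_l=0$ gives $\Delta_{ij}=g_i$.

(ii) The case $q=1$ is trivial. For $q\ge2$ let $l=i_q-1$. The variable $c_l$ occurs only in the last block row, and it has degree at most $r$ in the block $A_{i_q}^r$. The coefficient of $c_l^{m(q-1)}$ in the determinant is thus $(\det g_l)^{q-1}$ times the determinant for $i_1,\dots,i_{q-1}$. It is nonzero by induction. The same proof applies with $T_i$ in place of $A_i$.

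(iii) Let $p=i_{e+1}$ and $K=\F(c_1,\dots,c_{p-1})$. Substitute $c_l=\epsilon^l$ for all $l\ge p$, where $\epsilon$ is a new indeterminate. We show that the determinant is defined and nonzero over $K((\epsilon))$.

Let $i$ be one of the first $e$ indices, so that $i<p$. Then $T_i$ does not involve $\epsilon$. Also $\Delta_{ij}=\Delta_{ip}+O(\epsilon)$, and $\Delta_{ip}$ is invertible over $K$. Hence $\rho_{ij}$ has entries in $K[[\epsilon]]$.

Let $i$ be one of the last $a$ indices, so that $i\ge p\ge1$. Then $T_i$ is a polynomial in $\epsilon$, and $\Delta_{ij}=\epsilon^i(g_i+O(\epsilon))$. By Lemma~\ref{lem:rel}(d),
\[
\epsilon^i\rho_{ij}(z,W)=g_i^{-1}E_iW+O(\epsilon).
\]

Scale the last $a$ block rows in this way and set $\epsilon=0$. Suppose that $(z,W)$ lies in the kernel of the resulting square matrix over $K$. The last $a$ block rows say that, for every $x\in\Pi$, the polynomial $W(x)$ vanishes at the $a$ distinct points $x_{i_{e+1}},\dots,x_{i_{e+a}}$. Its degree is less than $a$, so $W=0$. The first $e$ block rows now read $\sum_{r<e}T_{i_\nu}^rz_r=0$. By (ii) for the $T_i$, we get $z=0$.
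\end{proof}

\subsection{Code Construction}\label{sec:constr}
Fix scalars as in Lemma~\ref{lem:gen} and an integer $a$ with $1\le a\le d$. Put $e=d-a$. We build a code with $\alpha=am$ and $\beta=m$. For $\varphi=(\varphi_0,\dots,\varphi_{k-1})\in P_a^k$ and $r\ge0$, let
\[
\psi_{j,r}=\sum_{l=r+1}^{k-1}A_j^{\,l-1-r}\varphi_l ,
\]
which is zero for $r\ge k-1$.

\emph{(1) File distribution.} The file is an element $\varphi$ of the space
\[
\mathcal F=\{\varphi\in P_a^k:E_0\psi_{j,r}=0\text{ for all }j>n,\ r\ge e\}.
\]
The content of node $j$ is
\begin{equation}\label{eq:W}
W_j=\sum_{l=0}^{k-1}A_j^{\,l}\varphi_l\in P_a .
\end{equation}

\emph{(2) Storage upgrade.} A helper $i<j$ sends to node $j$ the message
\begin{equation}\label{eq:S}
S_{ij}=E_0\Delta_{ij}^{-1}W_i\in V .
\end{equation}

\begin{lemma}\label{lem:works}
Equations (\ref{eq:W}) and (\ref{eq:S}) define a linear exact upgrade code on $\mathcal F$.
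\end{lemma}
\begin{proof}
Reconstruction is Lemma~\ref{lem:gen}(ii). For upgrade, let $i<j$ and $j>n$. Telescoping and (\ref{eq:key}) give
\[
A_j^l-A_i^l=\sum_{r<l}A_i^r\Delta_{ij}A_j^{l-1-r}=\Delta_{ij}\sum_{r<l}T_i^rA_j^{l-1-r}.
\]
Apply this to $\varphi_l$ and sum over $l$ to obtain
\begin{equation}\label{eq:div}
W_i=W_j-\Delta_{ij}\sum_{r\ge0}T_i^r\psi_{j,r}.
\end{equation}
Now apply $E_0\Delta_{ij}^{-1}$. Since $E_0T_i=T_iE_0$, the terms with $r\ge e$ vanish by the definition of $\mathcal F$. What remains is
\begin{equation}\label{eq:align}
S_{ij}=\rho_{ij}(E_0\psi_{j,0},\dots,E_0\psi_{j,e-1},W_j).
\end{equation}
The argument of $\rho_{ij}$ does not depend on $i$. By Lemma~\ref{lem:gen}(iii), any $e+a=d$ messages determine it, and so they determine $W_j$.
\end{proof}

Each new node imposes its own conditions on $\mathcal F$. The next lemma shows that these conditions overlap by just the amount needed.

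\begin{lemma}\label{lem:dim}
$\dim\mathcal F\ge m\,C_s(a,1)$.
\end{lemma}
\begin{proof}
Put $\kappa=k-1-e$. Since $\min\{a,d-l\}=a-(l-e)^+$,
\begin{equation}\label{eq:loss}
C_s(a,1)=ka-\sum_{q=0}^{\sigma-1}(\kappa-q)^+ .
\end{equation}
If $\kappa\le0$, then $\mathcal F=P_a^k$ and we are done. Otherwise let $v=\min\{s,\kappa\}$ and $b=k-1-v$, so that $b\ge e$. Require
\begin{equation}\label{eq:flag}
\varphi_l\in Z_{l-b}\qquad(b<l\le k-1).
\end{equation}
These are $mv(v+1)/2$ linear equations. For $l>r\ge b$ and every $j$, relations (\ref{eq:key}) and (\ref{eq:flag}) give
\[
A_j^{\,l-1-r}\varphi_l\in Z_{r+1-b}\subseteq Z_1 .
\]
Hence $E_0\psi_{j,r}=0$ for all $r\ge b$ and all $j$. The conditions with $e\le r<b$ and $j>n$ add $ms(\kappa-v)$ equations. The codimension of $\mathcal F$ in $P_a^k$ is therefore at most $m$ times
\[
\frac{v(v+1)}2+s(\kappa-v)=
\begin{cases}
\kappa(\kappa+1)/2,& s\ge\kappa,\\
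s\kappa-s(s-1)/2,& s<\kappa.
\end{cases}
\]
As $\kappa<k$, this equals the sum in (\ref{eq:loss}) in both cases.
\end{proof}

For $s\ge k$ the files have a simple description. The $l$-th coefficient $\varphi_l(x)$ is an arbitrary multiple of $\prod_{0\le p<l-e}(y-x_p)$ of degree less than $a$. Thus $\varphi_l$ carries $m\min\{a,d-l\}$ symbols, which is the $l$-th term of (\ref{eq:C}).

\subsection{The Optimal Tradeoff}
\begin{theorem}\label{thm:main}
Let $n\ge d\ge k\ge1$, $s\ge1$ and $m=(n+s)!$, and let $\alpha,\beta$ be positive integers. Over every sufficiently large finite field there is a linear exact upgrade code with storage $m\alpha$, bandwidth $m\beta$ per helper, and file size $m\,C_s(\alpha,\beta)$. It meets Theorem~\ref{thm:cut} with equality, and the message of a helper does not depend on the other helpers.
\end{theorem}
\begin{proof}
First let $\alpha\le d\beta$. Write $\alpha=a_1+\dots+a_\beta$ with every $a_\nu$ equal to $\lfloor\alpha/\beta\rfloor$ or $\lceil\alpha/\beta\rceil$. An integer $w$ is either at least all the $a_\nu$ or at most all of them, so
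\begin{equation}\label{eq:share}
\sum_{\nu=1}^{\beta}\min\{a_\nu,w\}=\min\{\alpha,w\beta\}.
\end{equation}
Take the direct sum of the codes of Section~\ref{sec:constr} with $a=a_\nu$, omitting those with $a_\nu=0$. By Lemmas~\ref{lem:works} and~\ref{lem:dim} and (\ref{eq:share}), it stores $m\sum_\nu C_s(a_\nu,1)=m\,C_s(\alpha,\beta)$ symbols.

If $\alpha>d\beta$, then
\[
C_s(\alpha,\beta)=C_s(d\beta,\beta)+(k-\sigma)(\alpha-d\beta).
\]
Use the code for $(d\beta,\beta)$. When $\sigma<k$, fill the spare space of the initial nodes with an $(n,k-\sigma)$ MDS code of further data. Any $k$ nodes include at least $k-\sigma$ initial nodes, so these data are recovered too.
\end{proof}

\subsection{Examples and Comparison with Repair}
The choices $a=d-k+1$ and $a=d$ give the two extreme points, where exact-repair codes already suffice. The gain lies between them.

\begin{example}
Let $k=d=3$ and $a=2$. The file is $(\varphi_0,\varphi_1,\varphi_2)\in P_2^3$ with $E_0\varphi_2=0$, so $(B,\alpha,\beta)=(5m,2m,m)$. By (\ref{eq:div}),
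\[
S_{ij}=E_0\Delta_{ij}^{-1}W_j-E_0(\varphi_1+A_j\varphi_2).
\]
Any three older nodes supply $3m$ independent equations in the $2m$ wanted symbols and $m$ symbols of common interference. Exact repair obeys $3B\le4\alpha+6\beta$ \cite{tian433}, so it stores at most $14m/3$ symbols with the same resources.
\end{example}

\begin{example}
Table~\ref{tab:cmp} compares Theorem~\ref{thm:main} with (\ref{eq:tian}) for $k=d=6$. For even $k=d\le s$ and $\alpha=d\beta/2$, exact upgrade stores $d(3d+2)\beta/8$ symbols. The case $r=2$ of (\ref{eq:tian}) limits exact repair to $d(d+1)\beta/3$. The ratio tends to $9/8$.
\end{example}

\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.2}
\caption{Optimal $B/\beta$ for $k=d=6$ and $s\ge6$}\label{tab:cmp}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$\alpha/\beta$ & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
exact repair \cite{det,tiankd} & 6 & 21/2 & 14 & 49/3 & 56/3 & 21\\
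\hline
exact upgrade & 6 & 11 & 15 & 18 & 20 & 21\\
\hline
\end{tabular}
\end{table}

\section{Expansion of the Upgrade Mechanism}\label{sec:exp}
\subsection{Adding $t$ Nodes Concurrently}
Start with $n\ge d\ge k$ nodes and add $t$ nodes in each of $R$ rounds. In each round a daemon downloads $\beta$ symbols from each of any $d$ nodes already present. From these it must compute the prescribed contents of the $t$ new nodes. Any $k$ nodes must determine the file. We call this an \emph{exact concurrent upgrade code}.

\begin{theorem}\label{thm:conc}
Let $1\le t\le k$, $t\mid d-k$ and $R\ge\lceil k/t\rceil$, and let $\alpha,\beta$ be positive integers. Assume that $t\mid k$, or $d=k$, or $\alpha\le\lceil d/t\rceil\beta$. Then every exact concurrent upgrade code has $B\le\widehat C(\alpha,\beta)$. Conversely, let $m=(n+R)!$. Over every sufficiently large finite field there is a linear such code with storage $m\alpha$, bandwidth $m\beta$ and file size $m\,\widehat C(\alpha,\beta)$.
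\end{theorem}
\begin{proof}
Write $k=\eta t+r$ and $d=Dt+r$ with $0\le r<t$. For $1\le\tau\le t$ put
\[
(k_\tau,d_\tau)=
\begin{cases}
(\eta+1,D+1),&\tau\le r,\\
(\eta,D),&\tau>r.
\end{cases}
\]
Then $\sum k_\tau=k$ and $\sum d_\tau=d$. Divide the nodes into $N=n+R$ ordered groups, one for each initial node and one for each round.

\emph{Construction.} Fix an integer $a\ge1$. For each $\tau$, take the code of Section~\ref{sec:constr} with $s=R$ and with $(k_\tau,d_\tau,\min\{a,d_\tau\})$ in place of $(k,d,a)$. These $t$ component codes carry independent files $\varphi^{(\tau)}$ and use the same scalars $c_l$. Their contents $W_i^{(\tau)}$ all lie in $P_a$. A node $v$ of group $i$ stores
\[
Y_v=\sum_{\tau=1}^t\lambda_{v,\tau}W_i^{(\tau)},
\]
with scalars $\lambda_{v,\tau}$ to be chosen. To the daemon of a later group $j$ it sends
\[
E_0\Delta_{ij}^{-1}Y_v=\sum_{\tau=1}^t\lambda_{v,\tau}S_{ij}^{(\tau)}.
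\]
By (\ref{eq:align}), any $d$ such messages form a square linear system in $\sum_\tau md_\tau$ unknowns, which include all the $W_j^{(\tau)}$. Likewise, the contents of any $k$ nodes form a square system in $(\varphi^{(\tau)})_\tau\in\bigoplus_\tau P_a^{k_\tau}$.

Each determinant is a polynomial in the $\lambda_{v,\tau}$. To see that it is nonzero, list the nodes concerned group by group, and assign them cyclically to the components $1,\dots,t,1,\dots$. Set $\lambda_{v,\tau}=1$ if $v$ is assigned to $\tau$, and $\lambda_{v,\tau}=0$ otherwise. Component $\tau$ receives $d_\tau$ nodes in the first system and $k_\tau$ in the second. They lie in distinct groups, because a group has at most $t$ nodes. The system splits into $t$ blocks, each invertible by Lemma~\ref{lem:gen}. Over a large field, one choice of the $\lambda_{v,\tau}$ therefore makes all the systems invertible.

Since $R\ge k_\tau$, component $\tau$ stores $m\sum_{l<k_\tau}\min\{a,d_\tau-l\}$ symbols. Space sharing as in (\ref{eq:share}) gives storage $m\alpha$, bandwidth $m\beta$ and file size $mB_0$, where
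\[
B_0=r\min\{\alpha,(D+1)\beta\}+t\sum_{l=0}^{\eta-1}\min\{\alpha,(D-l)\beta\}.
\]

\emph{Converse.} Let $\mathbf u$ have at most $R$ entries. Choose $u_i$ nodes from round $i$, and include all previously chosen nodes among the helpers of that round. As in Theorem~\ref{thm:cut}, this gives $B\le f(\mathbf u)$. The construction also works with $k$ rounds, where every $\mathbf u$ is available. Hence $B_0\le\widehat C$.

It remains to find $\mathbf u^*$ with $\lceil k/t\rceil$ entries and $f(\mathbf u^*)\le B_0$. If $r=0$ or $\alpha\le(D+1)\beta$, take $\mathbf u^*=(r,t,\dots,t)$, omitting $r$ if it is zero. Then
\[
f(\mathbf u^*)\le r\alpha+t\sum_{l=0}^{\eta-1}\min\{\alpha,(D-l)\beta\}=B_0 .
\]
Otherwise the hypothesis forces $d=k$, so $D=\eta$. Take $\mathbf u^*=(t,\dots,t,r)$. Then
\[
f(\mathbf u^*)\le\sum_{l=0}^{\eta}(d-lt)\beta=(\eta+1)r\beta+t\binom{\eta+1}2\beta=B_0 .
\]
In both cases $B\le f(\mathbf u^*)=B_0=\widehat C$.
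\end{proof}

In particular, the theorem covers the whole curve when $t\mid k$ and $t\mid d$. This includes the interior points that \cite{zw} rules out for exact repair.

\subsection{Exact Repair on a Ring}\label{sec:ring}
In an exact upgrade code, a failed new node can be restored exactly from any $d$ older ones. Rotating the order spreads this ability over all nodes. Place $N$ nodes on a ring, and let $d\le L<N$. A \emph{ring code with window $L$} is a code in which any $k$ nodes determine the file, and every node can be exactly repaired from any $d$ of the $L$ nodes preceding it.

\begin{theorem}\label{thm:ring}
Every ring code satisfies $B\le C(\alpha,\beta)$. Conversely, let $N\ge d+k$ and $M=N\cdot N!$, and let $\alpha,\beta$ be positive integers with $\beta\le\alpha\le d\beta$. Over every sufficiently large finite field there is a linear ring code with window $L$, storage $M\alpha$, file size $MC(\alpha,\beta)$, and bandwidth per helper
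\[
M\Big(\beta+\frac LN(\alpha-\beta)\Big)\le M\beta\Big(1+\frac{(d-1)L}{N}\Big).
\]
\end{theorem}
\begin{proof}
For the bound, take $k$ consecutive nodes, repair each from its $d$ immediate predecessors, and argue as in Theorem~\ref{thm:cut}.

For the construction, apply Theorem~\ref{thm:main} with $n=d$ and $s=N-d\ge k$, so that $m=N!$. Lay $N$ independent copies of this code around the ring, one starting at each node. A given node has index greater than $L$ in $N-L$ of the copies. In those copies it is new and its whole window is older, so each helper sends $m\beta$ symbols. In the other $L$ copies each helper sends all its $m\alpha$ symbols, which suffices because $d\ge k$. The total is $m((N-L)\beta+L\alpha)$.
\end{proof}

For fixed $k,d,L$, the tradeoff of ring codes thus tends to the functional tradeoff as $N\to\infty$. It matters that the window is one-sided. If a node could use any $d$ of the nodes within distance $d$ on either side, then $d+1$ consecutive nodes would form an ordinary exact-repair code.

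\subsection{Upgrade without Limit}\label{sec:bounded}
The sub-packetization in Theorem~\ref{thm:main} grows with $s$, whereas that of cascade codes does not. For linear codes, this growth is necessary for any gain over exact repair.

\begin{theorem}\label{thm:bounded}
Fix $k,d,B,\alpha,\beta$ and $n'>d$. There is an $s_0$ with the following property. In every linear exact upgrade code with these parameters and $s\ge s_0$, over any finite field, some $n'$ nodes form a linear exact-repair code over a finite extension of that field.
\end{theorem}
\begin{proof}
Let $G_j$ be the $\alpha\times B$ generator matrix of node $j$. Call a tuple $(X_1,\dots,X_{d+1})$ of $\alpha\times B$ matrices \emph{good} if
\[
X_{d+1}=\sum_{i=1}^dQ_iU_iX_i
\]
for some $\alpha\times\beta$ matrices $Q_i$ and $\beta\times\alpha$ matrices $U_i$ over the algebraic closure of $\F$. The matrices of any $d+1$ new nodes, in increasing order, form a good tuple.

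The theory of algebraically closed fields has quantifier elimination \cite{marker}. Hence there is a finite set $\Phi$ of integer polynomials in the entries of the $X_i$, independent of $\F$, such that goodness depends only on which members of $\Phi$ vanish. Enlarge $\Phi$ so that it is closed under permuting $X_1,\dots,X_{d+1}$. Let each member have at most $\mu$ monomials.

Color each increasing $(d+1)$-tuple of new nodes by the set of members of $\Phi$ that vanish on it. For $s_0$ large, Ramsey's theorem gives a set $J$ of at least $\max\{n',d+2\mu+1\}$ new nodes whose increasing tuples all have one color $\Phi_0$.

We claim that $\Phi_0$ is closed under exchanging two adjacent arguments. Suppose that $f\in\Phi_0$ leaves $\Phi_0$ when arguments $p$ and $p+1$ are exchanged. Fix the first $p-1$ arguments of $f$ at the first $p-1$ nodes of $J$, and the last $d-p$ arguments at the last $d-p$ nodes. For two remaining nodes $u,w$ of $J$, write $F(u,w)$ for the value of $f$ with $G_u,G_w$ in the free places. Then $F(u,w)=0$ for $u<w$, and $F(u,w)\ne0$ for $u>w$. Choose remaining nodes
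\[
w_0<u_0<w_1<u_1<\dots<w_\mu<u_\mu .
\]
The matrix $(F(u_i,w_j))_{i,j}$ is triangular with nonzero diagonal, so it has rank $\mu+1$. But each monomial of $f$ contributes a matrix of rank at most one, so the rank is at most $\mu$. This proves the claim.

It follows that $\Phi_0$ is closed under all permutations. Every tuple of $d+1$ distinct nodes of $J$, in any order, then has the same vanishing set and is good. So each node of $J$ is repaired from any $d$ others, with the $i$-th helper applying $U_i$ to its content. The finitely many matrices needed lie in a finite extension of $\F$. Reconstruction is a rank condition and persists in that extension.
\end{proof}

\begin{corollary}
Fix $n\ge d\ge k\ge2$. Consider the triples $(B,\alpha,\beta)$ for which linear exact upgrade codes exist for every $s$, over fields that may depend on $s$. The closure of the set of their pairs $(\alpha/B,\beta/B)$ is the cascade region.
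\end{corollary}
\begin{proof}
By Theorem~\ref{thm:bounded}, such a triple belongs to a linear exact-repair code with $d+1$ nodes. It lies in the cascade region by \cite{tianlin}. Conversely, cascade codes and their direct sums exist for every length with unchanged parameters \cite{cascade}, and they are exact upgrade codes.
\end{proof}

\section{Conclusion}\label{sec:concl}
Upgrade and repair share a cut-set bound, but they differ once exactness is required. For any number of added nodes fixed in advance, exact upgrade attains the bound at every rational ratio $\alpha/\beta$. If the sizes of a linear code are fixed first and the number of added nodes is unbounded, the tradeoff falls back to that of linear exact repair.

Three questions remain open. We do not know how far the sub-packetization $(n+s)!$ can be lowered. Theorem~\ref{thm:conc} does not cover $t\nmid d-k$, nor $\alpha>\lceil d/t\rceil\beta$ when $t\nmid k$ and $d>k$. Finally, we do not know whether file size $C(\alpha,\beta)$ is attainable for every helper relation in which no two nodes help each other.

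\begin{thebibliography}{18}
\bibitem{dimakis} A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.
\bibitem{shah} N.~B. Shah, K.~V. Rashmi, P.~V. Kumar, and K.~Ramchandran, ``Distributed storage codes with repair-by-transfer and nonachievability of interior points on the storage-bandwidth tradeoff,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, 2012.
\bibitem{tian433} C.~Tian, ``Characterizing the rate region of the (4,3,3) exact-repair regenerating codes,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~32, no.~5, 2014.
\bibitem{tiankd} C.~Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189.
\bibitem{tianlin} C.~Tian, ``Exact storage--repair-bandwidth tradeoff for linear exact-repair regenerating codes,'' arXiv:2612.41270.
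\bibitem{zhang} H.~Zhang, H.~Li, H.~Hou, K.~W. Shum, and S.-Y.~R. Li, ``Concurrent regenerating codes and scalable application in network storage,'' arXiv:1604.06567.
\bibitem{wu} Y.~Wu, ``Existence and construction of capacity-achieving network codes for distributed storage,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~28, no.~2, 2010.
\bibitem{pm} K.~V. Rashmi, N.~B. Shah, and P.~V. Kumar, ``Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.
\bibitem{yebarg} M.~Ye and A.~Barg, ``Explicit constructions of high-rate MDS array codes with optimal repair bandwidth,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~4, 2017.
\bibitem{det} M.~Elyasi and S.~Mohajer, ``Determinant coding: A novel framework for exact-repair regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, 2016.
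\bibitem{cascade} M.~Elyasi and S.~Mohajer, ``Cascade codes for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~12, 2020.
\bibitem{rawat} A.~S. Rawat, O.~O. Koyluoglu, and S.~Vishwanath, ``Centralized repair of multiple node failures with applications to communication efficient secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~12, 2018.
\bibitem{zw} M.~Zorgui and Z.~Wang, ``Centralized multi-node repair regenerating codes,'' arXiv:1706.05431.
\bibitem{prob} M.~Elyasi and S.~Mohajer, ``A probabilistic approach towards exact-repair regeneration codes,'' arXiv:1510.02032.
\bibitem{ahmad} I.~Ahmad and C.-C. Wang, ``Flexible fractional repetition codes for distributed storage networks,'' arXiv:1604.08230.
\bibitem{lam} T.~Y. Lam and A.~Leroy, ``Vandermonde and Wronskian matrices over division rings,'' \emph{J. Algebra}, vol.~119, 1988.
\bibitem{ernvall} T.~Ernvall, ``Codes between MBR and MSR points with exact repair property,'' arXiv:1312.5106.
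\bibitem{marker} D.~Marker, \emph{Model Theory: An Introduction}. Springer, 2002.
\end{thebibliography}
\end{document}
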